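# THE DEGREE OF PERTURBATION NEEDED TO DESTROY A KARUSH-KUHN-TUCKER POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a polynomial $f$ be minimized over a fixed nonempty compact set $S\subset\mathbb R^n$ given by polynomial constraints. Lower semicontinuity of the global solution map at $f$ does not depend on the degree of the polynomials by which $f$ is perturbed. We ask whether the same is true of the Karush-Kuhn-Tucker (KKT) map, and study the least degree $\delta(f)$ in which its lower semicontinuity fails. If $S$ is regular (active gradients are linearly independent) and has dimension at least $9$, then for every computable function $\beta$ and all large $d$, some objective of degree at most $d$ satisfies $\beta(d)<\delta(f)<\infty$. The same holds for cubic objectives on the unit ball, with $n$ in place of $d$. By contrast, if $S$ is regular, all data have degree at most $d$, and the KKT points are isolated even as complex solutions of the KKT equations, then $\delta(f)$ is infinite or at most $2n^2d^2$. Without regularity, the finite values of $\delta$ are unbounded already for $n=3$ and data of degree at most $6$.

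## 1. Introduction

A stationary point of an optimization problem is of little use if an arbitrarily small error in the data can make it disappear. Lower semicontinuity (lsc) of the stationary point map is the property that rules this out.

Necessary conditions and sufficient conditions for this property were found by Tam and Yen [19] for linearly constrained quadratic programs, and by Lee, Tam and Yen [12] for quadratic programs on a ball; see [22] for recent work on the latter class. Lee and Phạm [11] treat a fixed compact semi-algebraic set and let the objective range over all polynomials of degree at most $d$. They prove that the global solution map is lsc exactly when the minimizer is unique [11, Theorem 3.1]. On a regular set, they prove that lower semicontinuity of the KKT map forces the KKT set to be finite, and they note that the converse fails [11, Theorem 5.1 and Remark 5.2].

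In that setting $d$ is only an upper bound, so one program belongs to infinitely many parameter spaces. The criterion for global solutions is the same in all of them. We ask whether the choice of parameter space matters for KKT points and, if it does, how large a degree must be examined.

Let $\mathcal P_e$ be the space of real polynomials of degree at most $e$ in the variables under consideration, and let
$$S:=\{x\in\mathbb R^n \mid g_1(x)=\dots=g_l(x)=0,\ h_1(x)\ge0,\dots,h_m(x)\ge 0\},$$
where the $g_i$ and $h_j$ are polynomials. Put $J(x):=\{j\mid h_j(x)=0\}$. The set $S$ is *regular* if the vectors $\nabla g_i(x)$, $1\le i\le l$, and $\nabla h_j(x)$, $j\in J(x)$, are linearly independent at each $x\in S$. A nonempty regular set has dimension $n-l$. For a polynomial $f$, let $KKT(f)$ be the set of $x\in S$ such that
$$\nabla f(x)=\sum_{i=1}^l\lambda_i\nabla g_i(x)+\sum_{j\in J(x)}\nu_j\nabla h_j(x)$$
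for some $\lambda_i\in\mathbb R$ and $\nu_j\ge0$. We define the *destabilizing degree* of $f$ by
$$\delta(f):=\inf\{e \mid \text{the map } \mathcal P_e\ni\eta\mapsto KKT(f+\eta)\text{ is not lsc at }0\}\in\mathbb N\cup\{\infty\}.$$
If $S$ is compact and regular, the KKT map is upper semicontinuous [11, Theorem 5.1]. Hence, for $e\ge\deg f$, the KKT map on $\mathcal P_e$ is continuous at $f$ if and only if $e<\delta(f)$.

The Hölder exponents and numbers of components in [11] are bounded by explicit functions of $n,d,l,m$. It is natural to expect a bound of this kind for the finite values of $\delta$. We obtain three results.

First, the expectation is correct if $S$ is regular and every KKT point, with its multipliers, is an isolated *complex* solution of the KKT equations. For data of degree at most $d$ we then have $\delta(f)\le 2n^2d^2$ or $\delta(f)=\infty$ (Theorem 3.1).

Second, and this is the main result, the expectation fails on **every** nonempty compact regular set of dimension at least $9$. For any computable $\beta\colon\mathbb N\to\mathbb N$ and all large $d$, there is $f\in\mathcal P_d$ with
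$$\beta(d)<\delta(f)<\infty .$$
For example, all KKT points of an objective of degree $d$ on the unit ball of $\mathbb R^9$ can survive small perturbations of degree $2^{2^d}$, although one of them is destroyed by arbitrarily small perturbations of some fixed higher degree. If the number of variables grows instead of $d$, cubic objectives on the unit ball suffice (Theorem 5.1).

Finally, without regularity there is no bound at all in terms of $n,d,l,m$. We give an explicit family in $\mathbb R^3$ (Theorem 6.1).

The removal of critical points has been studied in singularity theory. See King [10], Herman's question as recorded by Teissier [20], Gusein-Zade's work in two variables [8], and Vassiliev [21, Section 6]. For germs of finite Milnor number, versal deformations reduce the problem to finitely many parameters, and Theorem 3.1 is a quantitative form of this classical fact. Franek and Krčál [6] proved undecidability of robust solvability for underdetermined systems, under continuous perturbations of prescribed size.

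The closest precedent for our method is due to Nabutovsky [14]. He showed that the degree needed for an algebraic isotopy of hypersurfaces has no computable bound. The idea of playing Tarski's decision procedure against the unrecognizability of manifolds is his. The additional difficulty here is that the perturbation must tend to zero while its degree stays fixed, and by Theorem 3.1 this usually prevents high degrees from playing any role. We use two steps. A small quadratic perturbation inflates an isolated critical point into a sphere of critical points, and a much smaller perturbation then carries a complicated function on that sphere.

**Remark 1.1.** (i) Only the objective is perturbed.

(ii) We do not know whether the dimension $9$ can be lowered. We also leave open whether, for regular sets, the finite values of $\delta$ admit some non-computable bound in terms of $n,d,l,m$.

Section 2 collects the tools. Section 3 treats algebraically isolated KKT points. Section 4 contains the main construction, and Section 5 applies it to regular constraint sets. Irregular constraints are considered in Section 6.

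## 2. Preliminaries

### 2.1. Persistence

We say that $\bar x\in KKT(f)$ *persists in degree $e$* if, for each neighborhood $V$ of $\bar x$, we have $KKT(f+\eta)\cap V\neq\emptyset$ for all sufficiently small $\eta\in\mathcal P_e$. Thus $\delta(f)>e$ if and only if every point of $KKT(f)$ persists in degree $e$. Without constraints, KKT points are critical points.

**Definition 2.1.** Let $F$ be a polynomial on $\mathbb R^p$ whose only critical point is $0$.

(i) $F$ is *essential* if, for every closed ball $B$ centered at $0$, every smooth function sufficiently $C^1$-close to $F$ on $B$ has a critical point in $B$.

(ii) $F$ is *removable* if $0$ fails to persist in some degree.

### 2.2. Algebraic and semi-algebraic geometry

We use the analytic Curve Selection Lemma, the finiteness of the set of critical values of a smooth semi-algebraic function [2], and Sard's theorem with parameters [7]. We also need two effective results [1].

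- The truth of a first-order sentence about the ordered field $\mathbb R$, with rational coefficients, is decidable (Tarski).
- Given a compact semi-algebraic set and finitely many closed semi-algebraic subsets, all defined over $\mathbb Q$, one can compute a compatible triangulation. Hence one can compute components, homology groups and presentations of fundamental groups.

The next lemma is a known consequence of duality for complete intersections. Braces denote convergent power series.

**Lemma 2.1.** *Let $p_1,\dots,p_N$ be real polynomials of degree at most $D$ in $N$ variables, and let $\bar w\in\mathbb R^N$ be an isolated point of their complex zero set. Then $A:=\mathbb R\{w-\bar w\}/(p_1,\dots,p_N)$ is spanned by polynomials of degree at most $N(D-1)$.*

*Proof.* Write $p_i(w)-p_i(w')=\sum_jp_{ij}(w,w')(w_j-w'_j)$ with $\deg p_{ij}\le D-1$. Let $b\in A\otimes A$ be the class of $\det(p_{ij})$. By the theorem of Scheja and Storch [17] (see also [3]), the map $\operatorname{Hom}_{\mathbb R}(A,\mathbb R)\to A$, $\ell\mapsto(\ell\otimes1)b$, is bijective. Each of its values is represented by a polynomial of degree at most $N(D-1)$. $\square$

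### 2.3. Computability

All Turing machines are run on the empty input.

**Lemma 2.2.** *Let $a(\mathsf M)\in\mathbb N$ be computable from the machine $\mathsf M$. Let $\mathcal A(\mathsf M,d)$, defined for $d\ge a(\mathsf M)$, be a decidable predicate which is true whenever $\mathsf M$ does not halt. Then, for every sufficiently large $d$, there is a halting machine $\mathsf M$ with $a(\mathsf M)\le d$ for which $\mathcal A(\mathsf M,d)$ is true.*

*Proof.* By Kleene's recursion theorem [16], there is a computable sequence $\mathsf M_1,\mathsf M_2,\dots$ in which $\mathsf M_i$ acts as follows. It computes $a(\mathsf M_i)$ and $b_i:=\max\{i,a(\mathsf M_{i+1})\}$, decides $\mathcal A(\mathsf M_i,d)$ for all $d$ with $a(\mathsf M_i)\le d\le b_i$, and halts if and only if all these statements are true.

If $\mathsf M_i$ did not halt, the statements would all be true, and so it would halt. Hence $\mathsf M_i$ halts and the statements are true. Given $d\ge a(\mathsf M_1)$, take the least $i$ with $d\le b_i$. Then $a(\mathsf M_i)\le d$, and $\mathsf M_i$ is the required machine. $\square$

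### 2.4. Groups and manifolds

A group $G$ is *superperfect* if $H_1(G;\mathbb Z)=H_2(G;\mathbb Z)=0$.

**Theorem 2.1** (Adian, Rabin, S. P. Novikov; see [5, 15]). *There is an algorithm which assigns to each machine $\mathsf M$ a finite presentation of a superperfect group that is trivial if and only if $\mathsf M$ halts.*

Without the word "superperfect", this is the Adian-Rabin construction. Perfectness is decidable, and a group that is not perfect can be replaced by $A_5$. One then passes to the universal central extension, which is superperfect and has a computable finite presentation [4].

**Theorem 2.2** (Kervaire [9, Theorems 1 and 3]). *For $q\ge5$, every finitely presented superperfect group is the fundamental group of a smooth homology $q$-sphere which bounds a compact contractible smooth manifold.*

**Theorem 2.3** (Smale; see [13, Section 9]). *Let $C$ be a compact smooth manifold of dimension at least $6$.*

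(i) *Suppose that $\partial C=\partial_-C\sqcup\partial_+C$, that $C$ and $\partial_\pm C$ are simply connected, and that $H_*(C,\partial_-C;\mathbb Z)=0$. Then $C$ is diffeomorphic to $\partial_-C\times[0,1]$.*

(ii) *If $C$ is contractible and $\partial C$ is simply connected, then $C$ is diffeomorphic to a ball.*

## 3. Algebraically isolated KKT points

Let $S$ be regular and let $\bar x\in KKT(f)$, with multipliers $(\bar\lambda,\bar\nu)$. We call $\bar x$ *algebraically isolated* if $(\bar x,\bar\lambda,\bar\nu)$ is an isolated complex solution of
$$\nabla f-\sum_i\lambda_i\nabla g_i-\sum_{j\in J(\bar x)}\nu_j\nabla h_j=0,\qquad g_i=0\ \ (1\le i\le l),\qquad \nu_jh_j=0\ \ (j\in J(\bar x)).\tag{1}$$

The following proof combines Lemma 2.1 with the standard versality argument for functions on corners (cf. [18]).

**Theorem 3.1.** *Assume that $S$ is regular and that $f,g_i,h_j\in\mathcal P_d$, where $d\ge1$. Put $e_0:=2n^2d^2$.*

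(i) *An algebraically isolated KKT point which persists in degree $e_0$ persists in every degree.*

(ii) *If all points of $KKT(f)$ are algebraically isolated, then $\delta(f)\le e_0$ or $\delta(f)=\infty$.*

*Proof.* (i) System (1) is square, has at most $2n$ unknowns, and has degree at most $d+1$. By Lemma 2.1, its local algebra $A$ is spanned by the monomials of degree at most $2nd$ in $(x,\lambda,\nu)$.

Choose a maximal minor $D(x)$ of the matrix of active gradients with $D(\bar x)\ne0$; take $D=1$ if no constraint is active. By Cramer's rule, each of $D$, $Dx_i$, $D\lambda_i$, $D\nu_j$ is equal in $A$ to a polynomial in $x$ of degree at most $nd$. Multiplying the spanning monomials by the unit $D^{2nd}$, we see that $A$ is spanned by polynomials $b_1(x),\dots,b_\mu(x)\in\mathcal P_{e_0}$.

Take analytic coordinates $(g_1,\dots,g_l,\xi_1,\dots,\xi_{n-l})$ centered at $\bar x$, in which $\xi_1,\dots,\xi_k$ are the active $h_j$. From now on restrict all functions to $\{g=0\}$. Put $X_i:=\xi_i\,\partial/\partial\xi_i$ for $i\le k$ and $X_i:=\partial/\partial\xi_i$ for $i>k$. Eliminating the multipliers from (1) gives
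$$A\cong\mathbb R\{\xi\}/(X_1f,\dots,X_{n-l}f).$$

Suppose that $\bar x$ does not persist in some degree $e$. By the Curve Selection Lemma, there are a ball $V$ about $\bar x$ and an analytic curve $\eta_t\in\mathcal P_e$ such that $\eta_0=0$ and $KKT(f+\eta_t)\cap V=\emptyset$ for small $t>0$. Put
$$\Phi(\xi,a,t):=f+\eta_t+\sum_{j=1}^\mu a_jb_j .$$
By the Weierstrass preparation theorem, the $b_j$ generate $\mathbb R\{\xi,a,t\}/(X_1\Phi,\dots,X_{n-l}\Phi)$ as a module over $\mathbb R\{a,t\}$. Hence
$$\partial_t\Phi=\sum_iA_i(\xi,a,t)\,X_i\Phi+\sum_jc_j(a,t)\,b_j$$
with analytic $A_i$ and $c_j$.

The vector field $\partial_t-\sum_iA_iX_i-\sum_jc_j\partial_{a_j}$ annihilates $\Phi$ and is tangent to the hyperplanes $\xi_i=0$, $i\le k$. Its $(a,t)$-components do not depend on $\xi$. Following its flow from $(\xi,0,t)$ for time $-t$, we obtain
$$f+\eta_t=\Big(f+\sum_ja_j(t)b_j\Big)\circ H_t$$
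on a fixed neighborhood of $\xi=0$. Here $a(t)\to0$, and the local diffeomorphisms $H_t$ tend to the identity and preserve the half-spaces $\xi_i\ge0$, $i\le k$.

Such diffeomorphisms preserve the KKT conditions. So $f+\sum_j a_j(t)b_j$ has no KKT point in a fixed neighborhood of $\bar x$ for small $t>0$, and $\bar x$ does not persist in degree $e_0$.

(ii) This follows from (i). $\square$

## 4. A family of weighted homogeneous polynomials

Fix $p\ge9$ and write the points of $\mathbb R^p$ as $(y,s,z)\in\mathbb R^{p-2}\times\mathbb R\times\mathbb R$. Let $E$ be the unit sphere of $\mathbb R^{p-2}$, so that $\dim E\ge6$. For forms $P(y)$ and $Q(y)$ of degrees $2k$ and $3k$, where $k\ge1$, put
$$F(y,s,z):=27\|y\|^{12k}+s^4+z^3-P(y)s^2z+Q(y)s^3 .\tag{2}$$
This polynomial is weighted homogeneous of degree $12k$ when $y,s,z$ have weights $1,3k,4k$. For $\theta\in E$ and $t\in\mathbb R$, let
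$$\gamma(\theta,t):=t^3-P(\theta)t+Q(\theta),\qquad \Delta:=4P^3-27Q^2,\qquad C:=\{\theta\in E\mid\Delta(\theta)\ge0\}.$$
Thus $C$ is the set of $\theta$ for which all roots of $\gamma(\theta,\cdot)$ are real. We write $\nabla_\theta$ for the gradient along $E$.

**Definition 4.1.** The pair $(P,Q)$ is *admissible* if

(a) $0$ is a regular value of $\Delta|_E$;

(b) each component of $E\setminus C$ contains a point where $P<0$;

(c) $\gamma\colon E\times\mathbb R\to\mathbb R$ has no critical value in $[-4,4]$.

By (a), $C$ is a smooth manifold with boundary, and $Q\neq0$ on $\partial C$. Let $\partial_\pm C$ be the part of $\partial C$ where $\pm Q>0$. If $\gamma=\partial_t\gamma=0$ at $(\theta,t)$, then $\theta\in\partial C$, and direct computation gives
$$P=3t^2,\qquad Q=2t^3,\qquad \nabla_\theta\Delta=-54\,Q\,\nabla_\theta\gamma .\tag{3}$$

In the next three lemmas $(P,Q)$ is admissible.

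**Lemma 4.1.** *For $\rho\ge0$, the critical set of $F_\rho:=F-162k\rho^{12k-2}\|y\|^2$ consists of the origin and the sphere $\{\|y\|=\rho,\ s=z=0\}$. In particular, $0$ is the only critical point of $F$.*

*Proof.* Put $V(r):=27r^{12k}-162k\rho^{12k-2}r^2$, so that
$$rV'(r)=324k\,(r^{12k}-\rho^{12k-2}r^2).$$
At a critical point with $y=0$ we have $4s^3=0$. At a critical point with $s=0$ we have $3z^2=0$. A point $(y,0,0)$ is critical exactly when $\|y\|\in\{0,\rho\}$.

On the remaining set $\{y\ne0,\ s\neq0\}$, use the coordinates $(r,\theta,s,t)$ given by $y=r\theta$ and $z=r^kst$. Then
$$F_\rho=V(r)+s^4+r^{3k}s^3\gamma(\theta,t).\tag{4}$$
At a critical point, $(\theta,t)$ is critical for $\gamma$, so $|\gamma|>4$. The $s$-derivative gives $s=-\frac34r^{3k}\gamma$, whence $|s|>3r^{3k}$. The $r$-derivative then gives
$$rV'(r)=4ks^4>324k\,r^{12k},$$
which is impossible. $\square$

**Lemma 4.2.** *Suppose that there is a diffeomorphism $C\to\partial_-C\times[0,1]$ taking $\partial_-C$ to level $0$ and $\partial_+C$ to level $1$. Then $F$ is removable.*

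*Proof.* *Step 1.* We construct a polynomial $\varphi(y)$, divisible by $\|y\|^2$ and positive on $E$, such that
$$\varphi\,\nabla_\theta\gamma-3\gamma\,\nabla_\theta\varphi\neq0\quad\text{on}\quad K:=\{(\theta,t)\mid\partial_t\gamma=0,\ \gamma\le0\}.\tag{5}$$
The set $K$ is compact and lies over $\{P\ge0\}$.

Extend the projection $C\to[0,1]$ to a Morse function $\psi$ on $E$. Its finitely many critical points lie outside $C$. By (b), after composing with a diffeomorphism supported in $E\setminus C$, we may assume that they lie in $\{P<0\}$. Then $\nabla_\theta\psi\neq0$ on $K$.

On $K\cap\{\gamma=0\}$, formula (3) shows that $\nabla_\theta\gamma$ is an inward normal of $C$ over $\partial_-C$ and an outward normal over $\partial_+C$. The same is true of $\nabla_\theta\psi$, so the two vectors have positive scalar product there. By compactness, for large $\Lambda$,
$$\langle\nabla_\theta\gamma,\nabla_\theta\psi\rangle+3\Lambda|\gamma|\,\|\nabla_\theta\psi\|^2>0\quad\text{on }K .$$
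Hence $\exp(\Lambda\psi)$ satisfies (5). Approximate this function in $C^1(E)$ by a polynomial and multiply by $\|y\|^2$ to obtain $\varphi$.

*Step 2.* Fix $\rho\in(0,1)$ and put $G_\epsilon:=F_\rho+\epsilon s\,\varphi(y/\rho)$. We claim that, for small $\epsilon>0$, the origin is the only critical point of $G_\epsilon$ in the closed unit ball $\mathbb B$.

As $(y,s,z)\to0$ we have, uniformly in $\epsilon\in[0,1]$,
$$\langle y,\nabla_yG_\epsilon\rangle=\big(-324k\rho^{12k-2}+o(1)\big)\|y\|^2 .$$
So there is a neighborhood $U$ of the origin, independent of $\epsilon$, in which $\nabla_yG_\epsilon=0$ implies $y=0$. Since $G_\epsilon(0,s,z)=s^4+z^3$, the origin is the only critical point in $U$.

If the claim fails, then by Lemma 4.1 there are critical points of $G_\epsilon$, for a sequence $\epsilon\to0$, which converge to a point with $\|y\|=\rho$ and $s=z=0$. Eventually they have $s\neq0$. Indeed, $s=0$ would give $z=0$ and then $\partial_sG_\epsilon=\epsilon\varphi(y/\rho)>0$.

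Use the coordinates of (4) and put $\lambda:=\epsilon/(r^{3k}s^2)>0$. The derivatives in $t$, $s$ and $\theta$ give
$$\partial_t\gamma=0,\qquad 4sr^{-3k}+3\gamma+\lambda\,\varphi(r\theta/\rho)=0,\qquad\nabla_\theta\gamma+\lambda\,\nabla_\theta\big[\varphi(r\theta/\rho)\big]=0 .$$
The first equation bounds $t$, and the second then bounds $\lambda$. Passing to the limit along a subsequence, we obtain $(\theta,t)$ and $\lambda\ge0$ with
$$\partial_t\gamma=0,\qquad 3\gamma+\lambda\varphi=0,\qquad\nabla_\theta\gamma+\lambda\nabla_\theta\varphi=0 .$$
This contradicts (5) and proves the claim.

*Step 3.* Fix such an $\epsilon$. For small $\epsilon'>0$, every critical point of $G_\epsilon+\epsilon'z$ in $\mathbb B$ lies in $U$ and therefore has $y=0$. There the $z$-derivative equals $3z^2+\epsilon'>0$. Hence $F+\eta$ has no critical point in $\mathbb B$, where
$$\eta:=-162k\rho^{12k-2}\|y\|^2+\epsilon s\,\varphi(y/\rho)+\epsilon'z .$$
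The degree of $\eta$ is at most $1+\deg\varphi$, whatever $\rho,\epsilon,\epsilon'$ are. Choosing these numbers small, in this order, makes $\eta$ arbitrarily small. $\square$

**Lemma 4.3.** *Suppose that $C$ has a component $C'$ such that $\pi_1(C')\neq1$ and $\partial_-C':=C'\cap\partial_-C$ is nonempty, connected and simply connected. Then $F$ is essential.*

*Proof.* *Step 1.* We show that if $F$ is not essential, then $\{F<0\}$ is contractible.

Take a ball $B$ about $0$ and a function without critical points on $B$ which is very $C^1$-close to $F$. Patch it to $F$ by a fixed cutoff function across an annulus, on which $\|\nabla F\|$ is bounded away from zero. This gives a smooth function $\tilde F$ on $\mathbb R^p$ which has no critical points and equals $F$ outside $B$.

Let $w_1,\dots,w_p$ be the weights of the coordinates, and let $N:=(\|y\|^{24k}+s^8+z^6)^{1/(24k)}$. Choose smooth positive functions $a_i$ which equal $N^{2w_i}$ outside $B$. Put
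$$Y:=\sum_ia_i(\partial_i\tilde F)\,\partial_i,\qquad X:=Y/(Y\tilde F).$$
Then $X\tilde F=1$. Outside $B$, the function $XN$ is weighted homogeneous of degree $1-12k$, and so it is bounded. Since $N$ is proper, $X$ is complete.

It follows that $\mathbb R^p$ is diffeomorphic to $\tilde F^{-1}(c)\times\mathbb R$ for each $c$, so all levels of $\tilde F$ are contractible. For $c\ll0$ we have $\tilde F^{-1}(c)=F^{-1}(c)$. By homogeneity, $\{F<0\}\cong F^{-1}(c)\times(0,\infty)$ is contractible.

*Step 2.* We find a loop in $\{F<0\}$ which is not null-homotopic.

Let $Z:=C'/\partial_-C'$, with base point $*$ the image of $\partial_-C'$. By van Kampen's theorem, $\pi_1(C')\to\pi_1(Z)$ is an isomorphism. For $\theta\in C'$, let $t_1\le t_2\le t_3$ be the roots of $\gamma(\theta,\cdot)$. Put
$$\Omega:=\{\gamma\le0\},\qquad R:=\{(\theta,t)\mid\theta\in C',\ t_2(\theta)\le t\le t_3(\theta)\}\subset\Omega .$$
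Define $\kappa_0\colon\Omega\to Z$ by $\kappa_0(\theta,t):=[\theta]$ on $R$ and $\kappa_0:=*$ elsewhere.

The set $R$ is compact. To prove that $\kappa_0$ is continuous, it is therefore enough to show that each $(\theta,t)\in R$ with $\theta\notin\partial_-C'$ is interior to $R$ in $\Omega$. At such a point $t_1<t_2$; over $\partial_+C$ this holds because the double root is positive by (3). So $\gamma(\theta,t_0)>0$ for some $t_0<t$. For nearby $(\theta',t')\in\Omega$ we get $\gamma(\theta',t_0)>0\ge\gamma(\theta',t')$ with $t_0<t'$. This forces $(\theta',t')\in R$.

By (4) with $\rho=0$, each point of $\{F<0\}$ with $y\neq0$ and $s>0$ has $(\theta,t)\in\Omega$. Define $\kappa:=\kappa_0(\theta,t)$ at these points, and $\kappa:=*$ on the rest of $\{F<0\}$. A point of $\{F<0\}$ with $y=0$ or $s=0$ has $z<0$. When it is approached from $\{y\neq0,\ s>0\}$, we have $t=z/(r^ks)\to-\infty$. Hence $\kappa=*$ near such a point, and $\kappa\colon\{F<0\}\to Z$ is continuous.

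Take a loop in $C'$ which is not null-homotopic, and lift it to $\Omega$ by $\theta\mapsto(\theta,t_2(\theta))$. Since $\gamma$ is proper and satisfies (c), the lifted loop can be deformed within $\Omega$ into $\{\gamma<-4\}$. The map $\iota(\theta,t):=(\theta,3,3t)$ satisfies $F\circ\iota=27(\gamma+4)$, and $\kappa\circ\iota=\kappa_0$ on $\{\gamma<-4\}$. Applying $\iota$, we obtain a loop in $\{F<0\}$ whose image under $\kappa$ is not null-homotopic. By Step 1, $F$ is essential. $\square$

**Lemma 4.4.** *For every finitely presented superperfect group $G$, there is an admissible pair with rational coefficients such that $C\neq\emptyset$ and every component $C'$ of $C$ has the following properties:*

(d) *$\partial_-C'$ and $\partial_+C'$ are nonempty and connected, and $H_*(C',\partial_-C';\mathbb Z)=0$;*

(e) *the fundamental groups of $\partial_-C'$, $C'$ and $\partial_+C'$ are isomorphic to $1$, $G$ and $G*G$, respectively.*

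*Proof.* By Theorem 2.2, there is a homology sphere $\Sigma$ of dimension $\dim E-1$ which has group $G$ and bounds a contractible manifold $X$. The double of $X$ is simply connected and bounds $X\times[0,1]$. By Theorem 2.3(ii), it is diffeomorphic to $E$.

Let $\Sigma_0$ be $\Sigma$ with an open disc removed. Then $W:=\Sigma_0\times[0,1]$, with corners rounded, embeds in $E$ as a proper subset, and we may move it into an open hemisphere. It is acyclic, $\pi_1(W)=G$, and $\pi_1(\partial W)=G*G$. Remove a small open ball from the interior of $W$ and call the result $C_0'$. Label the new boundary sphere by $-$ and $\partial W$ by $+$. Then $C_0'$ satisfies (d) and (e). Put $C_0:=C_0'\cup(-C_0')$, with symmetric labels.

Enlarge $C_0$ by thin outer collars to a symmetric compact domain $C_1$. Choose smooth even functions $P_0,Q_0$ on $E$ as follows:

- $Q_0=\pm2$ and $\nabla_\theta Q_0\neq0$ on $\partial_\pm C_0$; moreover $|Q_0|<2$ in the interior of $C_0$, and $|Q_0|>2$ on $C_1\setminus C_0$;
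- $P_0\le3$ everywhere, $P_0=3$ near $C_0$, and $P_0<0$ outside the interior of $C_1$.

Then $\{4P_0^3-27Q_0^2\ge0\}=C_0$, and (a) and (b) hold.

Properties (a), (b), (d), (e) survive $C^1$-small changes of $P_0$ and $Q_0$, which move $C_0$ by a small isotopy. Approximate $P_0$ and $Q_0$ by even polynomials with rational coefficients. Multiplying their monomials by powers of $\|y\|^2$, we turn them into forms $P,Q$ of degrees $2k,3k$, with $k$ large and even.

By (3), zero is not a critical value of $\gamma$, and $\gamma$ has only finitely many critical values. Replacing $(P,Q)$ by $(c^2P,c^3Q)$ multiplies these values by $c^3$ and leaves $C$ unchanged. A large integer $c$ gives (c). $\square$

The lemmas combine as follows.

**Theorem 4.1.** *For each $p\ge9$, there is an algorithm which assigns to every machine $\mathsf M$ a polynomial $F_{\mathsf M}$ on $\mathbb R^p$, with rational coefficients, such that:*

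(i) *the origin is the only critical point of $F_{\mathsf M}$;*

(ii) *if $\mathsf M$ halts, then $F_{\mathsf M}$ is removable;*

(iii) *if $\mathsf M$ does not halt, then $F_{\mathsf M}$ is essential.*

*Proof.* Let $G$ be the group given by Theorem 2.1. For a rational pair $(P,Q)$, conditions (a)–(d) and $C\neq\emptyset$ are decidable by Section 2.2. Condition (e), when true, is certified by finitely many Tietze transformations. Enumerate all rational pairs together with all possible certificates, until a certified pair appears. By Lemma 4.4 this procedure stops. Define $F_{\mathsf M}$ by (2).

Item (i) is Lemma 4.1. If $\mathsf M$ halts, then $G=1$, each component of $C$ is a product by Theorem 2.3(i), and Lemma 4.2 applies. Otherwise $G\neq1$, and Lemma 4.3 applies. $\square$

**Remark 4.1.** The complex critical set of (2) contains the cone $\{\sum_iy_i^2=0,\ s=z=0\}$. This is why Theorem 3.1 does not apply to it.

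## 5. The destabilizing degree on regular sets

We first place a given critical point inside a given constraint set, without creating other degenerate KKT points. The use of squared multipliers is borrowed from [11, Lemma 5.2].

**Lemma 5.1.** *Let $S$ be nonempty and regular, and let $p:=n-l\ge1$. Let $F$ be a polynomial on $\mathbb R^p$ whose only critical point is $0$. Then there is an affine map $T\colon\mathbb R^n\to\mathbb R^p$ such that:*

(i) *$S\cap T^{-1}(0)$ is nonempty, and at each of its points all $h_j$ are positive and the Jacobian matrix of $(g_1,\dots,g_l,T)$ is invertible;*

(ii) *every point of $KKT(F\circ T)\setminus T^{-1}(0)$ persists in all degrees.*

*Proof.* By regularity, each nonempty set $S_J:=\{x\in S\mid J(x)=J\}$ is a manifold of dimension $p-\#J$, and $S_\emptyset\neq\emptyset$. The affine maps whose restriction to $S_\emptyset$ has a nondegenerate zero form a nonempty open set. For almost every $T$, zero is a regular value of every $T|_{S_J}$; in particular $T^{-1}(0)$ misses $S_J$ when $J\neq\emptyset$. So (i) holds for almost every $T$ in that open set.

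Write $Tx=Ax+b$. For each $J$, consider the map
$$\Phi_J(T,x,\lambda,\sigma):=\Big(A^{\mathsf T}\nabla F(Tx)-\sum_i\lambda_i\nabla g_i(x)-\sum_{j\in J}\sigma_j^2\nabla h_j(x),\ (g_i(x))_i,\ (h_j(x))_{j\in J}\Big)$$
on the open set where $Tx\neq0$ and $h_j(x)>0$ for $j\notin J$.

Since $\nabla F(Tx)\ne0$, varying $(A,b)$ with $Ax+b$ fixed changes the first block arbitrarily and leaves the other blocks unchanged. At a zero of $\Phi_J$, the $x$-derivative of the other blocks is surjective by regularity. Thus $0$ is a regular value of $\Phi_J$, and hence of the square system $\Phi_J(T,\cdot)$ for almost every $T$.

For such $T$, each KKT point $x$ with $Tx\neq0$ gives a nondegenerate zero of $\Phi_{J(x)}(T,\cdot)$. By the Implicit Function Theorem, this zero survives small perturbations of the objective in any fixed degree, and the perturbed zeros give KKT points. This proves (ii). $\square$

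We can now prove the main result.

**Theorem 5.1.** *Let $\beta\colon\mathbb N\to\mathbb N$ be a computable function.*

(i) *Let $S$ be nonempty, compact and regular, of dimension at least $9$. For every sufficiently large $d$, there is $f\in\mathcal P_d$ such that $\beta(d)<\delta(f)<\infty$.*

(ii) *For every sufficiently large $n$ and every nonempty compact regular set $S\subset\mathbb R^n$ without equality constraints, there is $f\in\mathcal P_3$ such that $\beta(n)<\delta(f)<\infty$.*

*Proof.* (i) Put $p:=n-l$, and let $d_0$ bound the degrees of the $g_i$. Take $F_{\mathsf M}$ from Theorem 4.1 and put $a(\mathsf M):=\deg F_{\mathsf M}$. Let $\mathcal A(\mathsf M,d)$ be the following statement:

> For every $\tilde g\in(\mathcal P_{d_0})^l$, every affine map $T\colon\mathbb R^n\to\mathbb R^p$ and every nondegenerate zero $\bar x$ of $(\tilde g,T)$, the KKT point $\bar x$ of $F_{\mathsf M}\circ T$ on $\{\tilde g=0\}$ persists in degree $\beta(d)$.

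This is a first-order sentence with rational coefficients, computable from $\mathsf M$ and $d$, so it is decidable. Quantifying over $\tilde g$ allows $S$ to have arbitrary real coefficients.

Suppose that $\mathsf M$ does not halt, so that $F_{\mathsf M}$ is essential. The map $T$ is a chart of $\{\tilde g=0\}$ at $\bar x$, and small elements of $\mathcal P_{\beta(d)}$ are $C^1$-small in this chart. Hence $\mathcal A(\mathsf M,d)$ is true.

By Lemma 2.2, for every large $d$ there is a halting machine $\mathsf M$ such that $\deg F_{\mathsf M}\le d$ and $\mathcal A(\mathsf M,d)$ is true. Choose $T$ by Lemma 5.1 and put $f:=F_{\mathsf M}\circ T\in\mathcal P_d$.

The KKT points of $f$ in $T^{-1}(0)$ persist in degree $\beta(d)$ by $\mathcal A(\mathsf M,d)$, and the others persist by Lemma 5.1(ii). Thus $\delta(f)>\beta(d)$.

On the other hand, $F_{\mathsf M}$ is removable. So there are polynomials $\eta_j\to0$ of bounded degree such that $F_{\mathsf M}+\eta_j$ has no critical point in a fixed neighborhood of $0$. Then $f+\eta_j\circ T$ has no KKT point in a fixed neighborhood of a chosen point of $S\cap T^{-1}(0)$. Hence $\delta(f)<\infty$.

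(ii) Take $p=9$, and denote the variables of $F_{\mathsf M}$ by $u$. We lower the degree by the usual device of auxiliary variables. Compute polynomials $p_i(u,v_1,\dots,v_{i-1})$, $1\le i\le N$, of degree at most $2$, such that the recursion $v_i=p_i$ ends with $v_N=F_{\mathsf M}(u)$. Put $a(\mathsf M):=9+2N$. For $n\ge a(\mathsf M)$, define
$$L(u,v,w,\zeta):=v_N+\sum_{i=1}^Nw_i(v_i-p_i)+\|\zeta\|^2,\qquad\zeta\in\mathbb R^{n-a(\mathsf M)} .$$
This polynomial on $\mathbb R^n$ has degree at most $3$.

The substitution $v_i':=v_i-p_i$ is a triangular polynomial automorphism, and $v_N=F_{\mathsf M}(u)+\sum_iv_i'\,r_i(u,v')$ for some polynomials $r_i$. With $w_i':=w_i+r_i$ and $\omega:=(v',w',\zeta)$, we obtain
$$L=F_{\mathsf M}(u)+q(\omega),\qquad q(\omega):=\sum_iv_i'w_i'+\|\zeta\|^2 .$$
The form $q$ is nondegenerate, so $L$ has exactly one critical point. Let $\mathcal A(\mathsf M,n)$ now be the decidable statement that this point persists in degree $\beta(n)$, in the original variables.

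Suppose that $\mathsf M$ does not halt. Fix a ball $B$ about $u=0$. For small $\eta\in\mathcal P_{\beta(n)}$, the equation $\nabla_\omega(q+\eta)=0$ has a smooth, uniformly small solution $\omega(u)$ on $B$. The function $u\mapsto(L+\eta)(u,\omega(u))$ has gradient $\nabla F_{\mathsf M}+\nabla_u\eta$, so it is $C^1$-close to $F_{\mathsf M}$. It therefore has a critical point in $B$, which yields a critical point of $L+\eta$. Hence $\mathcal A(\mathsf M,n)$ is true.

By Lemma 2.2, for every large $n$ there is a halting machine $\mathsf M$ with $a(\mathsf M)\le n$ for which $\mathcal A(\mathsf M,n)$ is true. The perturbations $\eta_j(u)$ which remove the critical point of $F_{\mathsf M}$ also remove that of $L$.

Translate this point to the origin and apply Lemma 5.1 to $L$. Since $l=0$, the map $T$ is invertible, and composition with $T$ preserves every $\mathcal P_e$. As in (i), the objective $f:=L\circ T$ satisfies $\beta(n)<\delta(f)<\infty$. $\square$

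## 6. Irregular constraint sets

Without regularity, the two-step perturbation can be seen in an elementary example. For $a>0$, let $S_a\subset\mathbb R^3$ be the compact set given by
$$(x_1^2+x_2^2-x_3^2)(x_1^2+x_2^2-4x_3^2)=0,\qquad\big(x_2^2+ax_1(x_1-3x_3)\big)^3\ge0,\qquad(1-x_3^2)^3\ge0 .$$
Let $\delta_a$ be the destabilizing degree of $f:=x_3^2$ for these constraints.

**Theorem 6.1.** (i) *$\delta_a<\infty$ for every $a>0$.*

(ii) *$\delta_a\to\infty$ as $a\to0^+$.*

*Proof.* The equality constraint defines two cones, parametrized by
$$x=r\,(c\cos\theta,\ c\sin\theta,\ 1),\qquad r\in\mathbb R,\quad c\in\{1,2\}.$$
On each cone, the first inequality removes an open set of angles which contains $\theta=0$ and shrinks to this point as $a\to0$.

Active inequalities have zero gradient. Hence a nonzero point of $S_a$ is a KKT point exactly when it is critical for the restriction of the objective to its cone. The origin is a KKT point exactly when the gradient of the objective vanishes there. In particular $KKT(f)=\{0\}$, and the KKT points of small perturbations of $f$ lie near $0$. So $\delta_a\le e$ if and only if $KKT(f+\eta)=\emptyset$ for arbitrarily small $\eta\in\mathcal P_e$.

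(i) By $C^1$-approximation, there is a polynomial $\psi(x_1,x_2)$ such that $\frac{d}{d\theta}\psi(c\cos\theta,c\sin\theta)\neq0$ at all feasible angles, for $c=1,2$. Put
$$\eta:=-2\rho x_3+\epsilon\,\psi(x_1/\rho,x_2/\rho).$$
The origin is not a KKT point of $f+\eta$. For fixed $\rho>0$ and $\epsilon\to0^+$, the equation $\partial_r(f+\eta)=0$ forces $r\to\rho$, and then $\partial_\theta(f+\eta)\neq0$. Thus $KKT(f+\eta)=\emptyset$ for arbitrarily small $\eta$ of a fixed degree.

(ii) Suppose that $\delta_a\le e$ along a sequence $a\to0$. By the Curve Selection Lemma, there is an analytic curve $(a(t),\eta_t)\in\mathbb R\times\mathcal P_e$, starting at $(0,0)$, such that $a(t)>0$ and $f+\eta_t$ has no KKT point on $S_{a(t)}$ for small $t>0$. In particular $\nabla\eta_t(0)\neq0$. So
$$\nabla\eta_t(0)=t^k\big(q+O(t)\big)\quad\text{with } k\ge1,\ q=(q_1,q_2,q_3)\neq0 .$$
Here and below, the remainders are analytic.

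Put $\ell_c(\theta):=q_3+c(q_1\cos\theta+q_2\sin\theta)$. On the cone with index $c$, the equation $\partial_r(f+\eta_t)=0$ has an analytic solution $r_c(\theta,t)$. This solution and the corresponding value of the objective are
$$r_c=-\tfrac12t^k\big(\ell_c(\theta)+O(t)\big),\qquad\Psi_c=\eta_t(0)-\tfrac14t^{2k}\big(\ell_c(\theta)^2+O(t)\big).$$
Any feasible angle with $\partial_\theta\Psi_c=0$ and $r_c\neq0$ gives a KKT point.

Suppose that $(q_1,q_2)\neq0$. Then $q_1\cos\theta+q_2\sin\theta$ has a nondegenerate critical point $\theta_0\in(0,2\pi)$, at which its value is nonzero. So $\ell_c(\theta_0)\neq0$ for at least one $c$. For that $c$, the Implicit Function Theorem gives a zero of $\partial_\theta\Psi_c$ near $\theta_0$, and hence a KKT point for small $t>0$. This is a contradiction.

Therefore $q_1=q_2=0$, and $r_1\neq0$ for all $\theta$ and all small $t>0$. The function $\partial_\theta\Psi_1$ cannot vanish identically, so
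$$\partial_\theta\Psi_1=t^j\big(\chi(\theta)+O(t)\big)\quad\text{with }\chi\not\equiv0 .$$
The function $\chi$ has mean zero, so it takes both signs in $(0,2\pi)$. Hence, for all small $t>0$, the function $\partial_\theta\Psi_1$ has a zero in a fixed compact subinterval of $(0,2\pi)$. This angle is feasible for small $t$, which is again a contradiction. $\square$
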